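\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}

\title{An Order-Optimal Load Margin for Zero Transition Waste in Heterogeneous Coded Elastic Computing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how to reassign computations in a coded elastic computing (CEC) network when machines of different speeds join and leave. Woolsey, Chen and Ji found the computation load that minimizes the computation time of each time step. Moving between two such optimal assignments can force the remaining machines to exchange rows among themselves, which is called transition waste. For an MDS code of dimension $L\ge2$ and finely divisible data, we design a scheme that meets the optimal load exactly in every time step. It has zero waste at every elastic event before and after which no optimal load exceeds $L/(L+5L^{1/3}+15)$. We then show that no scheme has this guarantee for all networks under the bound $L/(L+L^{1/3}/15)$. Hence, the margin from full load needed to guarantee zero waste is of order $L^{-2/3}$. Our scheme uses the previous assignment, which we prove to be necessary, and it may use many more row sets than the original design.
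\end{abstract}

\section{Introduction}

Coding allows a computation to continue on machines that come and go. In Coded Elastic Computing (CEC), due to Yang \emph{et al.} \cite{yang}, a data matrix is stored with a Maximum Distance Separable (MDS) code of dimension $L$, and each row index must be processed by $L$ of the available machines. For machines of different speeds, Woolsey, Chen and Ji \cite{wcj} determined the optimal computation load, that is, the fraction of its stored rows that each machine should process. They also gave an assignment that meets it. Later works treat unequal storage \cite{wcj2} and uncoded storage \cite{huang}. These designs optimize each time step separately.

Dau \emph{et al.} \cite{dau} studied the cost of passing from one time step to the next. Ideally, when a machine leaves, the others keep their rows and only take over the vacated ones. When a machine joins, the others only hand rows to it. Any further change is \emph{transition waste}. For equal speeds, \cite{dau} obtains zero waste while the number of machines stays in a fixed range.

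For finely divisible data, hashing and sampling methods give zero waste in three special cases: equal speeds \cite{thaler}, $L=1$ \cite{schindelhauer}, and machines that join but never leave \cite{chao}. In general, the known guarantees bound the total change by a multiple of the necessary change. Such guarantees appear in replica placement \cite{brinkmann,mense} and in correlated sampling. In particular, the sampler of Anari, Haqi and Ma \cite{anari}, with the analysis completed by Cesari and Colomboni \cite{cesari}, realizes arbitrary load vectors exactly with a total change of at most $6$ times the necessary one. We know of no earlier result giving the factor $1$ for general unequal speeds, $L\ge2$ and arbitrary sequences of arrivals and preemptions, even when all loads are small.

In this paper, we strengthen the main theorem of \cite{wcj} by attaining the same optimal load with zero waste. This holds for divisible data and $L\ge 2$, at every event before and after which the optimal loads are at most
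\begin{equation}\label{eq:theta}
\theta_L=\frac{L}{L+5L^{1/3}+15}
\end{equation}
(Theorem~\ref{th:main}). Equivalently, the total available speed should be at least $L+5L^{1/3}+15$ times the largest available speed. For comparison, a ratio of $L$ is already needed for the optimal loads to be proportional to the speeds. We show that an excess of order $L^{1/3}$ is necessary in the worst case (Theorem~\ref{th:converse}). We also show that the guarantee is out of reach of rules that depend only on the current set of machines (Theorem~\ref{th:memory}). The price is a finer partition of the data: with $N_t$ available machines we use up to $\binom{N_t}{L}$ row sets, whereas \cite{wcj} uses at most $N_t$.

Our construction extends Sampford's sampling design \cite{sampford}, and its subsampling step was suggested by priority sampling \cite{duffield}. Monotonicity properties of Sampford's design were proved by Correa \emph{et al.} \cite{correa}, who also express its normalizing constant through independent trials, and by Aziz \emph{et al.} \cite{aziz}. Those results concern the number of selected members of a coalition. Zero waste requires a comparison of all increasing functions of the selected set.

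\paragraph*{Notation Convention}
We write $[n]=\{1,\dots,n\}$ and $y^+=\max(y,0)$. The symbol $|\cdot|$ denotes cardinality or, for sets of rows, measure. The sets $Y\cup\{n\}$ and $Y\setminus\{n\}$ are written $Y+n$ and $Y-n$. For an event $\mathcal E$, we let $\E[X;\mathcal E]=\E[X\one_{\mathcal E}]$. A set function $\Phi$ is increasing if $A\subseteq B$ implies $\Phi(A)\le\Phi(B)$.

\section{Network Model and Problem Formulation}

There are $N$ machines with speeds $s[1],\dots,s[N]>0$. A matrix $\boldsymbol X$ with $q$ rows is cut into $L$ blocks, which are encoded by an $(N,L)$ MDS code. Each machine stores one coded block of $q/L$ rows. In time step $t$, a set $\cN_t\subseteq[N]$ of $N_t\ge L$ machines is available to compute a product $\boldsymbol X\boldsymbol w_t$. The product is decoded after each row index has been processed by $L$ distinct machines.

As in \cite{wcj}, row sets may hold arbitrary fractions of the rows, so we identify the row indices with $[0,1)$. Finitely many rows are treated in Remark~\ref{rem:finite}. An \emph{assignment} for an available set $\cN$ is a partition of $[0,1)$ into row sets $\cM_\cP$, indexed by the $L$-subsets $\cP$ of $\cN$. The rows of machine $n$, its load, and the computation time are
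\[
\cW_n=\bigcup_{\cP\ni n}\cM_\cP,\qquad \mu[n]=|\cW_n|,\qquad c(\boldsymbol\mu)=\max_{n\in\cN}\frac{\mu[n]}{s[n]}.
\]
By Theorem~1 and Section~V of \cite{wcj}, the minimum computation time $c^*$ is attained precisely at the load vector
\begin{equation}\label{eq:opt}
\mu^*[n]=\min\{1,c^*s[n]\},
\end{equation}
where $c^*$ is the least number for which these loads sum to $L$. We call an assignment \emph{optimal} if it has these loads. Machine $n$ is \emph{fully loaded} if $\mu^*[n]=1$.

In an \emph{elastic event}, either some machines leave or some machines join. As in \cite{dau}, a mixed change is regarded as a sequence of events. A \emph{scheme} chooses an assignment after each event, without knowing the future events. Consider an event between $\cN$ and $\cN'\subset\cN$, in either direction, and mark the quantities for $\cN'$ by primes. Following \cite{dau}, its transition waste is
\[
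\sum_{n\in\cN'}\Big(|\cW_n\triangle\cW'_n|-\big|\mu[n]-\mu'[n]\big|\Big).
\]
By \eqref{eq:opt}, the optimal loads of the remaining machines do not decrease when others leave. Hence, between optimal assignments, the waste is zero if and only if, up to null sets,
\begin{equation}\label{eq:zero}
\cW_n\subseteq\cW'_n\quad\text{for all }n\in\cN'.
\end{equation}

Call a bound $\theta\in(0,1)$ \emph{achievable} if every network has a scheme that is optimal and has zero waste along all sequences of events in which the optimal loads never exceed $\theta$. Our goal is to estimate $\theta_L^*$, the supremum of the achievable bounds. Section~\ref{sec:main} gives a lower bound and Section~\ref{sec:limits} an upper bound.

\section{An Example}\label{sec:example}

Let $L=2$ and $\boldsymbol s=[1,1,1,1,2]$. With all machines available, $\boldsymbol\mu^*=[\frac13,\frac13,\frac13,\frac13,\frac23]$. One optimal assignment gives a third of the rows to each of the pairs $\{1,5\}$, $\{2,5\}$ and $\{3,4\}$. If machine $1$ is preempted, the optimal load becomes $[0,\frac25,\frac25,\frac25,\frac45]$. Machine $5$ needs $\frac2{15}$ more of the rows, but it already processes all the vacated ones. It must displace machine $3$ or $4$, which causes waste.

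Now give $\frac16$ of the rows to each pair $\{i,5\}$ and $\frac1{18}$ to each pair of slow machines. This assignment is also optimal. When machine $1$ leaves, machines $2,3,4$ each take a third of $\cM_{\{1,5\}}$. From each set $\cM_{\{1,i\}}$ with $i\in\{2,3,4\}$, machine $5$ takes a part of size $\frac2{45}$, and the two other slow machines take $\frac1{180}$ each. Machine $5$ gains $\frac2{15}$, each slow machine gains $\frac1{15}$, and there is no waste.

However, no initial assignment survives every pair of preemptions. In any optimal assignment, a third of the rows avoid machine $5$, so two slow machines share a row set of positive size. If the other two slow machines leave, machine $5$ becomes fully loaded and must displace one of them. Thus, zero waste depends both on how the rows are shared and on a margin from full load.

\section{Optimal Computation Assignments with Zero Waste}\label{sec:main}

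In this section, we first specify which fraction of the rows each set of $L$ machines receives. We then show that these fractions can be maintained without waste.

\subsection{The Sizes of the Row Sets}

Let $L\ge2$ and put
\[
z_0=L+2L^{1/3}+12,\qquad z_1=L+5L^{1/3}+15.
\]
A probability vector $\boldsymbol p$ on $\cN$, possibly with zero entries, is \emph{admissible} if $\max_np_n\le1/z_1$. The normalized speeds $p_n=s[n]/\sum_{i\in\cN}s[i]$ are admissible exactly when all optimal loads are at most $\theta_L$. In that case, $\mu^*[n]=Lp_n$.

Fix an admissible $\boldsymbol p$. For $z\in[z_0,z_1]$, let $\omega=z-L$, and let the random set $Z\subseteq\cN$ contain each $n$ independently with probability $\pi_n=zp_n$. Define
\[
\delta(Z)=\sum_{n\in Z}(1-\pi_n),\qquad
\phi(Z)=\omega\one_{\{|Z|\ge L\}}+\delta(Z)\one_{\{|Z|=L\}},
\]
and
\begin{equation}\label{eq:M}
M=\E(|Z|-L)^+=\omega+\E(L-|Z|)^+\ge\omega.
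\end{equation}
We reweight $Z$ by $\phi(Z)|Z|$ and draw a uniform $L$-subset of it. That is, for $|\cP|=L$,
\begin{equation}\label{eq:nuz}
\nu_z(\cP)=\frac1{zM}\,\E\left[\phi(Z)\,|Z|\binom{|Z|}{L}^{-1};\ \cP\subseteq Z\right].
\end{equation}
At $z=L$, this formula would give Sampford's design \cite{sampford}. Finally, we average over $z$:
\begin{equation}\label{eq:nu}
\nu=\int_{z_0}^{z_1}g(z)\,\nu_z\,dz,\qquad g(z)=\alpha\sin\big(\alpha(z-z_0)\big),\qquad \alpha=\frac{\pi}{2(z_1-z_0)}.
\end{equation}
The function $g$ is increasing, vanishes at $z_0$ and has integral $1$. Our scheme keeps $|\cM_\cP|=\nu(\cP)$.

\subsection{Transitions without Waste}

We use two classical facts about random subsets of a finite set.
\begin{itemize}
\item[(A)] If $\E\Phi(A)\le\E\Phi(B)$ for all increasing $\Phi$, then $A$ and $B$ can be coupled so that $A\subseteq B$ \cite{strassen}.
\item[(B)] Let $Y$ contain its elements independently. Then $u_k=\Pr[|Y|=k]$ is log-concave with no internal zeros, by Newton's inequalities \cite{hlp}. In particular, $u_iu_j\le u_ku_{i+j-k}$ for $i\le k\le j$. Also, $\E[\Phi(Y)\mid |Y|=k]$ is nondecreasing in $k$ for every increasing $\Phi$ \cite{efron}.
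\end{itemize}

\begin{theorem}\label{th:main}
For all $N\ge L\ge2$ and all speeds, there is a scheme that attains the optimal load \eqref{eq:opt} in every time step of every sequence of elastic events. It has zero waste at each event before and after which all optimal loads are at most $\theta_L$.

More generally, it has zero waste at each event before and after which the same $h\le L-2$ machines are fully loaded and all other optimal loads are at most $\theta_{L-h}$.
\end{theorem}

\begin{IEEEproof}
Claim~\ref{cl:load} shows that $\nu$ has the right loads. Claims~\ref{cl:der}--\ref{cl:mono} show that slowing down one machine stochastically enlarges the set of other machines assigned to a row. The scheme then follows from (A).

\begin{claim}\label{cl:load}
Each $\nu_z$, and hence $\nu$, is a probability distribution under which machine $n$ is selected with probability $Lp_n$.
\end{claim}

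Let $\psi(Z)=(|Z|-L)^+$, and let $\E_i$ average over the membership of $i$ alone. Then
\[
\psi+\sum_{i\in\cN}(\E_i\psi-\psi)
=\psi+\one_{\{|Z|\ge L\}}\sum_{i\notin Z}\pi_i-\one_{\{|Z|>L\}}\delta(Z)=\phi,
\]
because $\sum_{i\notin Z}\pi_i=\delta(Z)+z-|Z|$. Multiply by $\one_{\{n\in Z\}}$ and take expectations. The terms with $i\ne n$ vanish, and we obtain
\[
\E[\phi;n\in Z]=\E[\E_n\psi;n\in Z]=\pi_nM.
\]
Summing over $n$ gives $\E[\phi\,|Z|]=zM$, so $\nu_z$ has total mass $1$. A uniform $L$-subset of $Z$ contains a given $n\in Z$ with probability $L/|Z|$. Hence, $n$ is selected with probability $L\pi_nM/(zM)=Lp_n$. This proves Claim~\ref{cl:load}.

\medskip
For the next three claims, fix a machine $m$ and an increasing function $\Phi$ on the subsets of $\cN$ such that $\Phi(A)=\Phi(A-m)$. Write $p_m=\epsilon$ and $p_n=(1-\epsilon)p'_n$ for $n\ne m$, with $\boldsymbol p'$ fixed. We take $z<z_1$, so that every $\pi_n<1$; the endpoint does not affect \eqref{eq:nu}. Let
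\[
Y=Z-m,\qquad K=|Y|,\qquad \rho=\pi_m=z\epsilon,\qquad x=z-\rho=\E K.
\]
The law of $Y$ depends only on $x$, since $\pi_n=xp'_n$ for $n\neq m$. Put
\[
\beta(Y)=\sum_{n\notin Y+m}\pi_n=\delta(Y)+x-K.
\]
For a function $H$ of $Y$, which may also depend smoothly on $x$, we have
\begin{align}
\E[\beta H]&=\E\sum_{n\in Y}(1-\pi_n)H(Y-n),\label{eq:i1}\\
\E[(K-x)H]&=\E\sum_{n\in Y}(1-\pi_n)\big(H(Y)-H(Y-n)\big),\label{eq:i2}\\
x\partial_x\E H&=\E[x\partial_xH]+\E\sum_{n\in Y}\big(H(Y)-H(Y-n)\big).\label{eq:i3}
\end{align}
Here, \eqref{eq:i1} holds because $\pi_n\Pr[Y=B]=(1-\pi_n)\Pr[Y=B+n]$ for $n\notin B+m$. It implies \eqref{eq:i2}, since $K-x=\delta-\beta$. Equation \eqref{eq:i3} is the product rule.

For a set $A$ with $|A|\ge L$, let $f(A)$ be the mean of $\Phi$ over its $L$-subsets. Let $d(A)\ge0$ be $f(A)$ minus the mean of $\Phi$ over its $(L-1)$-subsets. With all functions evaluated at $Y$, define the following functions of $x$:
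\begin{gather*}
P=\E[f;K\ge L],\qquad G=\E[Kf;K\ge L],\qquad \Gamma=\E[d;K\ge L],\\
a=\E[\Phi;K=L],\qquad b=\E[\beta\Phi;K=L-1],\\
\gamma=\E\Big[\sum_{n\in Y}\big(\Phi(Y)-\Phi(Y-n)\big);K=L\Big]=L\,\E[d;K=L],\\
\eta=\E\Big[\sum_{n\in Y}(1-\pi_n)\big(\Phi(Y)-\Phi(Y-n)\big);K=L\Big].
\end{gather*}
Since $\Phi$ is increasing, and by \eqref{eq:i1},
\begin{equation}\label{eq:eta}
0\le\eta\le\gamma,\qquad \E[\delta\Phi;K=L]=b+\eta.
\end{equation}

We evaluate $V=zM\,\E_{\nu_z}\Phi=\E[\phi(Z)|Z|f(Z);|Z|\ge L]$ in three parts.
\begin{itemize}
\item The event $m\notin Z$ contributes $(1-\rho)(\omega G+Lb+L\eta)$.
\item If $m\in Z$ and $K\ge L$, then $|Z|f(Z)=(K+1)f(Y)-Ld(Y)$. This contributes $\rho\omega(G+P-L\Gamma)$.
\item If $m\in Z$ and $K=L-1$, then $\phi(Z)=\omega+\delta(Y)+1-\rho=\beta(Y)$. This contributes $\rho Lb$.
\end{itemize}
Therefore,
\begin{equation}\label{eq:V}
V=\omega G+\rho\omega(P-L\Gamma)+Lb+L(1-\rho)\eta.
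\end{equation}
Decreasing $\epsilon$ at fixed $z$ moves $(x,\rho)$ in the direction $\partial_x-\partial_\rho$ and leaves $\omega$ unchanged.

\begin{claim}\label{cl:der}
Let $R=\omega P+(1-\rho)La$. Then
\begin{equation}\label{eq:der}
x(\partial_x-\partial_\rho)V\ \ge\ V+z(L\omega\Gamma-R)+L(1-\rho)\,x\partial_x\eta.
\end{equation}
\end{claim}

When $K>L$, the value $f(Y)$ is the mean of $f(Y-n)$ over $n\in Y$, and the same holds for $d$. Thus, \eqref{eq:i3} gives
\begin{equation}\label{eq:easy}
x\partial_xP=La,\qquad x\partial_x\Gamma=\gamma,\qquad x\partial_xG=G+L(L-1)a.
\end{equation}
Since $x\partial_x\beta=\beta$, it also gives
\[
x\partial_xb=Lb-\E\Big[\sum_{n\in Y}\beta(Y-n)\Phi(Y-n);K=L\Big].
\]
When $K=L$, we have $\beta(Y-n)=\delta(Y-n)+\omega+1-\rho\ge\omega$. The sum of these numbers over $n\in Y$ is $(L-1)\delta(Y)+L(\omega+1-\rho)$. Writing $\Phi(Y-n)$ as $\Phi(Y)$ minus a nonnegative difference and using \eqref{eq:eta}, we get
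\[
x\partial_xb\ge b-(L-1)\eta-L(\omega+1-\rho)a+\omega\gamma.
\]
Differentiating \eqref{eq:V} with $\omega$ held fixed now yields
\begin{align*}
x\partial_xV&\ge\omega G+Lb-(1-\rho)zLa+(1-\rho)\omega L\gamma-L(L-1)\eta+L(1-\rho)x\partial_x\eta,\\
x\partial_\rho V&=x\omega(P-L\Gamma)-xL\eta.
\end{align*}
Subtract the second line from the first, and eliminate $\omega G+Lb$ by \eqref{eq:V}. The result is the right side of \eqref{eq:der} plus $\omega L((1-\rho)\gamma+\eta)$, which is nonnegative. This proves Claim~\ref{cl:der}.

\begin{claim}\label{cl:R}
If $V=0$, then $R\le\frac34L\omega\Gamma$.
\end{claim}

We begin with two bounds on the differences of $f$. For $K>L$ and $n\in Y$, let $d_n(Y)\ge0$ be the mean of $\Phi(B+n)-\Phi(B)$ over the $(L-1)$-subsets $B$ of $Y-n$. The mean of $d_n(Y)$ over $n\in Y$ is $d(Y)$. Conditioning on whether a uniform $L$-subset of $Y$ contains $n$ shows that
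\[
f(Y)-f(Y-n)=\frac LK\big(d_n(Y)-d(Y-n)\big).
\]
Consequently,
\begin{equation}\label{eq:grad}
\sum_{n\in Y}\big(f(Y)-f(Y-n)\big)^+\le Ld(Y),\qquad f(Y-n)-f(Y)\le d(Y-n).
\end{equation}

Apply \eqref{eq:i2} to $H=f\one_{\{K\ge L\}}$. By \eqref{eq:eta} and the first bound in \eqref{eq:grad},
\[
\E[(K-x)f;K\ge L]\le b+\eta+L\,\E[d;K>L]\le b+L\Gamma.
\]
Insert this lower bound for $b$ into \eqref{eq:V}, and use $\eta\ge0$ and $\rho\le1$. This gives
\[
0=V\ge\E\big[(\omega K+\rho\omega+LK-Lx)f;K\ge L\big]-zL\Gamma.
\]
The coefficient of $f$ equals $z(K-L+\rho)$. Let $u_k=\Pr[K=k]$ and $f_k=\E[f\mid K=k]$. Below, sums run over the interval of integers $k\ge L$ with $u_k>0$, which starts at $L$. We have shown that
\begin{equation}\label{eq:W}
\sum_kw_kf_k\le L\Gamma,\qquad\text{where } w_k=(k-L+\rho)u_k.
\end{equation}
Note that $\sum_kw_k=M$.

Next, write $R=\sum_kr_kf_k$, where $r_L=(\omega+(1-\rho)L)u_L$ and $r_k=\omega u_k$ for $k>L$. Let $\kappa=\sum_kr_k/M$. By the log-concavity in (B), for $k\ge L$,
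\begin{equation}\label{eq:lc}
u_L\Pr[K>k]\le u_k,\qquad
u_LM\le\sum_{j\ge L}(j-L+1)u_Lu_j\le\sum_{j\ge L}\sum_{i=L}^ju_iu_{L+j-i}\le1.
\end{equation}
Since $M\ge\omega$, it follows that
\begin{equation}\label{eq:kappa}
\kappa\le1+\frac{Lu_L}{M}\le1+\frac L{\omega^2}.
\end{equation}
The ratio $w_k/r_k$ is nondecreasing in $k$, and $\sum_k(r_k-\kappa w_k)=0$. Hence, the partial sums $J_k=\sum_{j=L}^k(r_j-\kappa w_j)$ are nonnegative. Using $j-L+\rho=(j-x)+\omega$, we can write them as
\[
J_k=\sum_{j>k}(\kappa w_j-r_j)=\kappa\,\E[K-x;K>k]+(\kappa-1)\,\omega\Pr[K>k].
\]
By \eqref{eq:i2} and \eqref{eq:i1}, we have $\E[K-x;K>k]=\E[\beta;K=k]\le xu_k$. By \eqref{eq:kappa}, we have $(\kappa-1)\omega\le Lu_L$. Together with \eqref{eq:lc}, these give
\[
0\le J_k\le(\kappa x+L)u_k.
\]

By (A) and (B), the laws of $Y$ given $K=k$ and given $K=k+1$ can be coupled so that the second set is the first plus one element. The second bound in \eqref{eq:grad} then gives $f_k-f_{k+1}\le\E[d\mid K=k]$. Summation by parts and \eqref{eq:W} yield
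\[
R=\kappa\sum_kw_kf_k+\sum_kJ_k(f_k-f_{k+1})\le\big(\kappa(L+x)+L\big)\Gamma,
\]
where the last index is omitted from the second sum because its $J_k$ is $0$. By \eqref{eq:kappa} and $x\le L+\omega$,
\[
R\le\left(\frac3\omega+\frac1{\omega^2}+\frac1L+\frac{2L}{\omega^3}\right)L\omega\Gamma.
\]
Recall that $\omega\ge2L^{1/3}+12>14$. The first two terms sum to less than $0.22$. The last two sum to at most $\frac14+\frac14$ if $L\ge4$, and to less than $0.51$ if $L\in\{2,3\}$. This proves Claim~\ref{cl:R}.

\begin{claim}\label{cl:mono}
At every admissible $\boldsymbol p$, we have $\partial_\epsilon\E_\nu\Phi\le0$.
\end{claim}

Adding a constant to $\Phi$ changes neither $\partial_\epsilon\E_{\nu_z}\Phi$ nor the functions $\Gamma$ and $\eta$. At any one point $(\epsilon,z)$, we may therefore assume that $V=0$. The derivative of the denominator in $\E_{\nu_z}\Phi=V/(zM)$ then contributes nothing. Claims~\ref{cl:der} and~\ref{cl:R} give
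\begin{equation}\label{eq:pointwise}
-(1-\epsilon)\,\partial_\epsilon\E_{\nu_z}\Phi=\frac{x(\partial_x-\partial_\rho)V}{zM}
\ge\frac LM\left(\frac\omega4\Gamma+(1-\rho)\dot\eta\right).
\end{equation}
Here, a dot denotes $d/dz$ at fixed $\epsilon$, so that $x\partial_x\eta=z\dot\eta$. The inequality between the outer terms of \eqref{eq:pointwise} thus holds for the original $\Phi$ at every $z$. We integrate it against $g$.

By \eqref{eq:M}, both $M$ and $\omega/M$ are nondecreasing in $z$. In particular, $(1-\rho)/M$ is nonnegative and nonincreasing. By \eqref{eq:eta} and \eqref{eq:easy}, we have $0\le\eta\le z\dot\Gamma$. Integration by parts, with $g(z_0)=0$, gives
\[
\int_{z_0}^{z_1}g\,\frac{1-\rho}M\,\dot\eta\,dz\ge-\int_{z_0}^{z_1}\frac{\dot g\,\eta}M\,dz
\ge-\int_{z_0}^{z_1}\frac{\dot\Gamma}{M}\,\alpha^2z\cos\big(\alpha(z-z_0)\big)\,dz.
\]
For the other term, use $\Gamma(z)\ge\int_{z_0}^z\dot\Gamma$, exchange the integrals, and use the monotonicity of $\omega/M$. Since $\int_z^{z_1}g=\cos(\alpha(z-z_0))$, this gives
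\[
\int_{z_0}^{z_1}g\,\frac\omega M\,\Gamma\,dz\ge\int_{z_0}^{z_1}\frac{\dot\Gamma}M\,\omega\cos\big(\alpha(z-z_0)\big)\,dz.
\]
It therefore suffices to check that $4\alpha^2z\le\omega$. With $\tau=L^{1/3}$,
\[
\frac{4\alpha^2z}{\omega}=\frac{\pi^2(1+L/\omega)}{9(\tau+1)^2}\le\frac{10+5\tau^2}{9(\tau+1)^2}\le1.
\]
This proves Claim~\ref{cl:mono}.

\medskip
We now construct the scheme. Let $\cN'\subset\cN$ both have admissible normalized speeds, and let $\nu$ and $\nu'$ be the distributions \eqref{eq:nu} for $\cN$ and $\cN'$. Multiply the speeds in $\cN\setminus\cN'$ by $\lambda\in[0,1]$. The normalized speed vector stays on the segment between its two end values, so it remains admissible. The distribution \eqref{eq:nu} is a smooth function of the speeds, because \eqref{eq:nuz} is rational with a positive denominator. It equals $\nu'$ at $\lambda=0$ and $\nu$ at $\lambda=1$.

Let $\Phi$ be increasing on the subsets of $\cN'$, and extend it by $\Phi(A)=\Phi(A\cap\cN')$. For each $m\in\cN\setminus\cN'$, the derivative with respect to the speed of $m$ is a positive multiple of $\partial_\epsilon$. By Claim~\ref{cl:mono} and the chain rule, the mean of $\Phi$ is nonincreasing in $\lambda$. Hence, $\E_\nu\Phi\le\E_{\nu'}\Phi$. By (A), there is a joint distribution $\sigma$ with marginals $\nu$ and $\nu'$ such that
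\begin{equation}\label{eq:coupling}
\sigma(\cP,\cP')>0\quad\Longrightarrow\quad \cP\cap\cN'\subseteq\cP'.
\end{equation}
Algorithm~\ref{alg} turns any assignment with sizes $\nu$ into one with sizes $\nu'$, and \eqref{eq:coupling} implies \eqref{eq:zero}. When machines join, we use the same $\sigma$ with the roles of the two partitions exchanged. The sizes depend only on the current available set, so this can be repeated indefinitely. By Claim~\ref{cl:load}, all these assignments are optimal.

Suppose next that $h\le L-2$ machines are fully loaded and all other loads are at most $\theta_{L-h}$. We give all rows to the fully loaded machines. By \eqref{eq:opt}, the other loads are proportional to the speeds and sum to $L-h$. We apply the construction to these machines with $L-h$ in place of $L$. For every other available set, we fix the sizes of the optimal assignment of \cite{wcj}. At an event not covered by the theorem, we repartition the rows arbitrarily into sets of the prescribed sizes.
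\end{IEEEproof}

\begin{algorithm}
\caption{Reassignment from $\cN$ to $\cN'\subset\cN$}\label{alg}
\begin{algorithmic}[1]
\Require Row sets with $|\cM_\cP|=\nu(\cP)$
\State Compute $\nu'$ from \eqref{eq:nu}.
\State Find $\sigma$ with marginals $\nu,\nu'$ satisfying \eqref{eq:coupling}, by a bipartite flow computation.
\State Split each $\cM_\cP$ into parts $\cM_{\cP,\cP'}$ of size $\sigma(\cP,\cP')$.
\State Assign $\bigcup_\cP\cM_{\cP,\cP'}$ to the machines of $\cP'$.
\end{algorithmic}
\end{algorithm}

\begin{remark}\label{rem:finite}
For rational speeds, the conditions on the sizes and couplings over all available sets and covered events form a finite linear system with rational coefficients. It is feasible by the proof above, so it has a rational solution. Theorem~\ref{th:main} therefore holds with whole rows whenever $q/L$ is a multiple of a suitable integer, which may be very large.

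For arbitrary $q/L$, each row can independently draw its machines from $\nu$ and then follow the conditional laws of the couplings. Then \eqref{eq:zero} holds surely at all covered events. Suppose that the events do not depend on these draws, and let $0<\xi\le1$. By the Chernoff bound, the computation time in a given step exceeds $(1+\xi)c^*$ with probability at most $\sum_{n\in\cN_t}\exp(-\xi^2\mu^*[n]q/(3L))$.
\end{remark}

\begin{remark}
A longer code reduces the margin at no cost in storage. With a $(jN,jL)$ MDS code, machine $n$ acts as $j$ virtual machines of speed $s[n]/j$, which join and leave together. The optimal loads are unchanged, and $\theta_L$ is replaced by $\theta_{jL}\ge1-20(jL)^{-2/3}$. Thus, loads up to $1-\xi$ are covered once $jL\ge(20/\xi)^{3/2}$, independently of $N$ and of the speeds.
\end{remark}

\section{Limits of Zero-Waste Assignments}\label{sec:limits}

In this section, we show that the margin in Theorem~\ref{th:main} has the right order, and that the previous assignment must be remembered.

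\subsection{The Necessary Load Margin}

\begin{theorem}\label{th:converse}
For every $L\ge2$, there is a network with two distinct speeds that has the following property. For every optimal initial assignment, there is a set of machines whose preemption, at once or one at a time, keeps all optimal loads at most $L/(L+L^{1/3}/15)$, but cannot be handled by optimal assignments with zero waste. Consequently,
\[
\frac{L}{L+5L^{1/3}+15}\le\theta_L^*\le\frac L{L+L^{1/3}/15},
\]
and $1-\theta_L^*=\Theta(L^{-2/3})$.
\end{theorem}

\begin{IEEEproof}
Let $\tau=L^{1/3}$, $\Delta=\max\{\frac12,\frac\tau{15}\}$ and $T=L+\Delta$. We use fast machines of speed $1$ and many slow machines. Only slow machines are preempted, and the final total speed is $T$. The optimal loads are then proportional to the speeds and at most $L/T$ throughout. Fix an optimal initial assignment, and suppose that every such preemption can be handled optimally with zero waste. Then \eqref{eq:zero} holds between the initial and final assignments.

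\emph{Case 1: $\tau>15/2$.} Let $\ell=\lceil\tau^2/12\rceil$ and $v=\ell+\Delta$. Since $1+\tau/15\le\tau^2/36$, we have $v\le\tau^2/9$. Take $L-\ell$ fast machines and $2k$ slow machines of speed $v/k$. Preempt $k$ of the slow machines, chosen uniformly at random.

For a uniformly random row, let $D_0$ and $D_1$ be its numbers of slow machines in the initial and final assignments. Let $X$ count its initial slow machines that are not preempted. There are only $L-\ell$ fast machines, so $D_0,D_1\ge\ell$. Zero waste gives $D_1\ge X$. Optimality gives $\E D_1=vL/T$ and $\E X=\frac12\E D_0=vL/(T+v)$. Therefore,
\begin{equation}\label{eq:up}
\E|X-\ell|\le\E[D_1-X]+\E[D_1-\ell]\le\frac{v^2}L+\Delta\le\frac\tau{81}+\frac\tau{15}<\frac\tau{12}.
\end{equation}

Given $D_0=j$, the variable $X$ is hypergeometric. As $k\to\infty$, its law tends to that of a binomial variable $B$ with parameters $(j,\frac12)$, uniformly over $\ell\le j\le L$. The variable $U=B-j/2$ is symmetric, with $\E U^2=j/4$ and $\E U^4\le3(\E U^2)^2$. By symmetry and H\"older's inequality,
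\[
\E|B-\ell|\ge\E|U|\ge\frac{(\E U^2)^{3/2}}{(\E U^4)^{1/2}}\ge\sqrt{\frac j{12}}\ge\frac\tau{12}.
\]
This contradicts \eqref{eq:up} for all large $k$, whatever the initial assignment.

\emph{Case 2: $\tau\le15/2$.} Take one fast machine and let $v=L-\frac12$. When the slow machines have total speed $y\ge v$, the fraction of rows that avoid the fast machine is $\chi(y)=1-L/(1+y)$. The logarithmic derivative of $\chi(y)/y^L$ at $y=v$ is
\[
\frac{2L}{L+\frac12}-\frac L{L-\frac12}>0.
\]
Hence, some rational $\lambda>1$ satisfies $\lambda^{-L}\chi(\lambda v)>\chi(v)$.

Start with $\lambda k$ slow machines of speed $v/k$, where $\lambda k$ is an integer, and keep $k$ of them chosen uniformly at random. As $k\to\infty$, the expected fraction of rows whose $L$ initial machines are all slow and all kept tends to $\lambda^{-L}\chi(\lambda v)$. With zero waste, these rows still avoid the fast machine. Their fraction is then at most $\chi(v)$, which is a contradiction for large $k$.

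The lower bound on $\theta_L^*$ follows from Theorem~\ref{th:main}.
\end{IEEEproof}

\subsection{The Need for Memory}

In Algorithm~\ref{alg}, the sizes of the row sets depend only on the available set, but their contents depend on the past. Call a scheme \emph{memoryless} if the whole assignment is a function of the available set.

\begin{theorem}\label{th:memory}
Let $L\ge2$ and $0<\theta<1$. Consider a network with one machine of speed $2$ and sufficiently many machines of speed $1$. No memoryless scheme is optimal with zero waste on all available sets whose optimal loads are at most $\theta$.
\end{theorem}

\begin{IEEEproof}
Suppose that such a scheme exists. Fix $k_0$ with $2L/(k_0+2)\le\theta$. Split the slow machines uniformly at random into a set $\mathcal R$ of size $k_0$ and a set $\mathcal J$ of size $n$. Pick a uniformly random row. For $\mathcal I\subseteq\mathcal J$, let $C(\mathcal I)$ be the machines of this row when the fast machine and $\mathcal R\cup\mathcal I$ are available.

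We claim that $C(\mathcal I)\subseteq\mathcal R$ if and only if $C(\emptyset)\subseteq\mathcal R$ and $j\notin C(\{j\})$ for all $j\in\mathcal I$. Indeed, if $C(\mathcal I)\subseteq\mathcal R$, then by \eqref{eq:zero}, preempting machines of $\mathcal I$ does not change the machines of the row. Conversely, $j\in C(\mathcal I)\cap\mathcal I$ implies $j\in C(\{j\})$. The stated conditions therefore force $C(\mathcal I)$ to avoid $\mathcal I$, and hence to equal $C(\emptyset)$. It follows that
\[
\sum_{\mathcal I\subseteq\mathcal J}(-1)^{|\mathcal I|}\one_{\{C(\mathcal I)\subseteq\mathcal R\}}
=\one_{\{C(\emptyset)\subseteq\mathcal R\}}\prod_{j\in\mathcal J}\one_{\{j\in C(\{j\})\}}\ge0.
\]

With $k$ slow machines available, a fraction $1-2L/(k+2)$ of the rows avoids the fast machine. The machines of such a row lie in a uniform $k_0$-subset of these $k$ machines with probability $\binom{k_0}L/\binom kL$. Taking expectations and dropping a positive constant, we obtain
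\begin{equation}\label{eq:alt}
\sum_{j=0}^n(-1)^j\binom nj\Psi(k_0+j)\ge0,\qquad
\Psi(k)=\frac{k+2-2L}{(k+2)\,k(k-1)\cdots(k-L+1)}.
\end{equation}
Expand $\Psi(k)=\sum_iA_i/(k-i)$ over $i\in\{-2,0,1,\dots,L-1\}$. The numerator of $\Psi$ equals $1-L$ at $k=L-1$, so $A_{L-1}<0$. Since $k_0>i$ for each such $i$, as $n\to\infty$,
\[
\sum_{j=0}^n\frac{(-1)^j\binom nj}{k_0+j-i}=\int_0^1y^{k_0-i-1}(1-y)^n\,dy=\Theta(n^{i-k_0}).
\]
The term $i=L-1$ dominates, so the sum in \eqref{eq:alt} is negative for large $n$. This is a contradiction.
\end{IEEEproof}

\begin{remark}
The proof uses only that the rows form a probability space, so a shared random seed can be included in the row index. Hence, memoryless hashing rules and correlated samplers, including that of \cite{anari,cesari}, cannot give the guarantee of Theorem~\ref{th:main} under any positive load bound.
\end{remark}

\section{Conclusion}

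We studied when the optimal computation load of a heterogeneous CEC network can be maintained without transition waste. For divisible data and $L\ge2$, this is possible along every sequence of elastic events in which the optimal loads stay at most $L/(L+5L^{1/3}+15)$. A margin of order $L^{-2/3}$ from full load is necessary in the worst case, and so is memory of the previous assignment. We did not optimize the constants. Their exact values, and the least number of row sets needed for zero waste, remain open.

\end{document}
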